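# Letting the Platform Pick the Cherries: Optimal Spot-Checking for Private Audits of Untrusted Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

In platform-supported auditing, a social media platform gives an auditor differentially private statistics of its relevance scores. Imana, Korolova and Heidemann showed that privacy increases their sample-size bound by at most a factor of 6.34, assuming that the platform answers truthfully. We determine how far that assumption can be removed. Our auditor may *spot-check* participants, learning their true scores from an independent source.

Consider independently sampled participants, a fairness gap $\alpha\le1/4$, and pure $\epsilon$-differential privacy with $\alpha\le\epsilon\le1$. We show that $\Theta(1/(\alpha\epsilon))$ spot checks per demographic group are necessary and sufficient at constant confidence. An unaided auditor needs $\Omega(1/\alpha^2)$. The lower bound covers every interactive private mechanism. The upper bound keeps the original bound on participants up to a constant factor. It takes exponential time, and a polynomial-time variant loses a factor $O(\ln^3(2\epsilon/\alpha))$.

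The original interface, with one noisy histogram for each of several disjoint audiences, is weaker. For two groups, binary scores and $n$ participants per group, with $n\alpha^2$ at least a large constant, its optimal number of spot checks is larger by the factor $\Theta\big((1+\epsilon/(\alpha\ln(n\alpha^2)))^{1/3}\big)$.

## 1 Introduction

Relevance estimators decide which posts and job ads people see. Measuring them from outside is expensive, so Imana, Korolova and Heidemann [1] proposed that platforms take part in their own audits. The auditor uploads an audience from each demographic group, and the platform returns a histogram of their scores, protected by differential privacy (DP).

The evidence in such an audit comes from the party being audited. The authors of [1] rely on legal and reputational incentives to keep it accurate, and leave technical detection of non-compliance to future work.

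One safeguard is to obtain a few participants' true scores by an independent and costly route. We call this a *spot check*. With about $1/\alpha^2$ spot checks, the auditor can measure a gap of $\alpha$ with no help at all. Can a platform that is both private and untrusted save the auditor any of this work?

Our first contribution is to show that it can, and to *determine the optimal number of spot checks* (§4). For $|A|$ groups, error probability $\delta$, and $\alpha\le\epsilon\le1$, this number is
$$\Theta\!\left(\frac{|A|\ln(1/\delta)}{\alpha\epsilon}\right).$$
In our protocol, the auditor lists many random panels of participants and invites the platform to cherry-pick one. A private choice gets close enough to the best panel that a dishonest platform has too little room to do better.

Our second contribution is a *polynomial-time audit* that is optimal up to a factor $O(\ln^3(2\epsilon/\alpha))$ (§4). The platform only adds Laplace noise to histograms and to sums over nested audiences.

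Our third contribution is to *find the limit of the interface of* [1], in which audiences are disjoint and each receives one answer (§5). For two groups and binary scores we give matching bounds for every sample size above $C/\alpha^2$, where $C$ is a constant. This interface reaches the optimal order only when the number of participants grows by a factor $e^{\Omega(\epsilon/\alpha)}$.

The table shows the results for two groups, binary scores, 95% confidence, and a large constant times $1/\alpha^2$ participants.

| Support from the untrusted platform | Spot checks |
|---|---|
| None (standard) | $\Theta(\alpha^{-2})$ |
| One private count per disjoint audience (Theorem 3) | $\Theta(\alpha^{-4/3}\epsilon^{-2/3})$ |
| Noisy sums over nested audiences (Theorem 2) | $O(\alpha^{-1}\epsilon^{-1}\ln^3(2\epsilon/\alpha))$ |
| Best $\epsilon$-DP mechanism (Theorem 1) | $\Theta(\alpha^{-1}\epsilon^{-1})$ |
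| All scores, without privacy (standard) | $\Theta(\alpha^{-1})$ |

## 2 The Need to Verify the Platform's Answers

Let $Y$ be the set of possible scores. For $\epsilon>\alpha/2$, the analysis in [1] shows that
$$\frac{8}{\alpha^2}\ln\frac{3|A||Y|}{\delta}\tag{1}$$
qualified participants per group suffice to estimate every bin to within $\alpha/2$, with probability $1-\delta$. No sample size protects against a platform that computes its histograms from invented, fair scores.

Without privacy the remedy is simple. The platform reports every score, and hiding a gap of $\alpha$ forces it to falsify an $\Omega(\alpha)$ fraction of them. One false score found among $O(1/\alpha)$ checks exposes it.

With privacy, honest answers also disagree with the truth. A dishonest platform can spread its lie so thinly that it resembles noise. It can also concentrate the lie in a few audiences that are unlikely to be checked. The first strategy gives our general lower bound. Combining the two gives the stronger bound for disjoint audiences.

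## 3 Platform-Supported Auditing with Spot Checks

### 3.1 Setup and Definitions

Let $A$ and $Y$ be finite sets of groups and scores, each with at least two elements. The auditor recruits $n$ qualified participants from each group. Their scores $x$ are independent, and those in group $a$ have distribution $P_a$. As in [1], the fairness gap for equality of opportunity is
$$FG=\max_{a,a'\in A,\ y\in Y}|P_a(y)-P_{a'}(y)|.$$

The platform knows $x$. The auditor exchanges messages with it and makes spot checks, each of which reveals one entry of $x$. Messages and checks may be interleaved adaptively. Finally the auditor passes or fails the platform.

For a complete or partial transcript $T$, let $M(T\mid x)$ be the product of the probabilities, or densities, of the honest platform's messages.

**Definition 3.1 (Verified audit).** A verified audit with $q$ spot checks makes at most $q$ checks and satisfies three conditions.

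- **Privacy.** $M(T\mid x)\le e^\epsilon M(T\mid x')$ for all $T$ and all $x,x'$ that differ in one score.
- **Completeness.** If $FG\le\alpha/2$, the honest platform passes with probability at least $1-\delta$.
- **Soundness.** If $FG\ge\alpha$, every platform passes with probability at most $\delta$, whatever its strategy and computing power.

Neighboring databases differ in one score because the auditor already knows who participates. Compared with the add-or-remove convention of [1], this doubles the noise for a histogram.

Unless stated otherwise, we assume
$$0<\alpha\le1/4,\qquad \alpha\le\epsilon\le1,\qquad 0<\delta\le1/4.$$
All implied constants are absolute.

### 3.2 Trust Model and Limitations

We assume that scores are fixed before the audit and that a spot check returns the true score. A supervised re-execution of the production system for one consenting user would be an example. The privacy guarantee covers the platform's messages. A checked participant discloses their own score, so fewer checks also mean fewer disclosures.

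We treat only pure DP. Our constants are large and unoptimized, so we claim asymptotic savings and no savings at a coarse gap such as $\alpha=0.2$.

## 4 Spot Checks Required for Auditing with Privacy

**Theorem 1.** Every verified audit, with any number of participants, needs
$$q=\Omega\!\left(\frac{|A|\ln(1/\delta)}{\alpha\epsilon}\right)$$
spot checks. There is a verified audit, running in exponential time, with
$$q=O\!\left(\frac{|A|\ln(1/\delta)}{\alpha\epsilon}\right),\qquad n=O\!\left(\frac1{\alpha^2}\ln\frac{|A||Y|}{\delta}\right).$$

**Theorem 2.** There is a polynomial-time verified audit with the same bound on $n$ and
$$q=O\!\left(\frac{|A|\ln(1/\delta)}{\alpha\epsilon}\,\ln^3\frac{2\epsilon}{\alpha}\right).$$

Thus $n$ has the order of (1), and $q$ does not depend on $|Y|$. We first prove the lower bound. We then solve the problem for a single mean and reduce the audit to that case.

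### 4.1 Lower Bound for Every Mechanism

**Lemma 4.1.** For every $\epsilon\ge0$, a verified audit has
$$q\ \ge\ \frac{|A|\,(1-2\delta)\ln\frac{1-\delta}{\delta}}{2\alpha(1-e^{-\epsilon})+4\alpha^2}.$$
This holds even if completeness is required only when $FG=0$.

In particular, when $\epsilon\le\alpha$ the auditor needs $\Omega(1/\alpha^2)$ checks per group, as it would with no support.

*Proof.* We use two scores, 0 and 1. In the *honest world*, the scores $x'$ are independent uniform bits and the platform is honest.

Fix a group $a$. In the *dishonest world*, the true scores $x$ are obtained from $x'$ by raising each 0 in group $a$ to 1, independently with probability $2\alpha$. Then $FG=\alpha$. Given $x$, the platform samples $x'$ from its conditional distribution and runs the honest strategy on $x'$.

Fix the auditor's coins, and assume that nobody is checked twice. A view consists of a transcript $T$ and values $v$ on a set $S$ of checked participants. Put
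$$G(v)=\mathbb E[M(T\mid x')\mid x'_S=v].$$
The view has probability $2^{-|S|}G(v)$ in the honest world. In the dishonest world it has probability
$$\sum_{v'}\Pr[x'_S=v',\ x_S=v]\,G(v').$$

By privacy, changing one bit changes $G$ by a factor of at most $e^\epsilon$. In group $a$, the pair $(x'_i,x_i)$ equals $(0,0)$, $(0,1)$ or $(1,1)$ with probabilities $\frac12-\alpha$, $\alpha$ and $\frac12$. Suppose the checks in group $a$ show $N_0$ zeros and $N_1$ ones. The ratio $L$ of the dishonest probability to the honest probability then satisfies
$$(1-2\alpha)^{N_0}(1+2\alpha e^{-\epsilon})^{N_1}\ \le\ L\ \le\ (1-2\alpha)^{N_0}(1+2\alpha e^{\epsilon})^{N_1}.\tag{2}$$
Since $\alpha\le1/4$, it follows that
$$-\ln L\le 2\alpha(N_0-e^{-\epsilon}N_1)+4\alpha^2(N_0+N_1).$$

In the honest world, privacy also implies that each new check shows 0 with conditional probability at most $e^\epsilon/(1+e^\epsilon)$. A check in group $a$ therefore increases $N_0-e^{-\epsilon}N_1$ by at most
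$$\frac{e^\epsilon-e^{-\epsilon}}{1+e^\epsilon}=1-e^{-\epsilon}$$
in expectation. Let $q_a$ be the expected number of checks in group $a$ in the honest world. We obtain
$$\mathrm{KL}(\text{honest}\,\|\,\text{dishonest})\le q_a\big(2\alpha(1-e^{-\epsilon})+4\alpha^2\big).$$

The platform passes with probability at least $1-\delta$ in one world and at most $\delta$ in the other. By data processing, the divergence is at least $(1-2\delta)\ln\frac{1-\delta}\delta$. The honest world does not depend on $a$, so $\sum_a q_a\le q$, and the lemma follows. ∎

### 4.2 Verifying a Mean by Cherry-Picking

**Definition 4.2 (Mean test).** Fix a gap $0<\gamma\le\epsilon$. A mean test uses values $z_1,\dots,z_{n'}\in[0,1]$, where $25/\gamma^2\le n'=O(1/\gamma^2)$. The platform knows the values, and a spot check reveals one of them. For every threshold $p_0$:

- (a) The honest platform is $\epsilon$-DP.
- (b) If the $z_i$ are i.i.d. with mean at least $p_0$, the honest platform is accepted with probability at least 0.99.
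- (c) For every fixed $z$ with average $\bar z\le p_0-\gamma$, every platform is accepted with probability at most 0.01.

In all our tests we assume $0<p_0\le1$. Otherwise the auditor accepts ($p_0\le0$) or rejects ($p_0>1$) at once.

**Lemma 4.3.** There is a mean test with $m=\lceil50/(\gamma\epsilon)\rceil$ spot checks.

*Proof.* Put
$$\beta=e^{\epsilon/2}-1,\qquad \ell=\lceil250\beta^2m\rceil,\qquad \mu_0=(1+\beta p_0)^m.$$
We use $n'=m\ell$ participants, arranged in $m$ rows of length $\ell$. Since $\epsilon/2\le\beta\le\epsilon$ and $\gamma\le\epsilon$, this $n'$ lies in the required range.

1. The auditor sends $N=\lceil10(1+\beta)^m\rceil$ independent panels $S_1,\dots,S_N$. Each contains one uniformly random participant from each row.
2. Let $W_j=\prod_{i\in S_j}(1+\beta z_i)$. The platform returns an index $J$, choosing $j$ with probability proportional to $(W_j/j)^2$.
3. The auditor checks the members of $S_J$ and accepts if $W_J/J\ge10^{-5}\mu_0$.

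**Privacy.** Changing one $z_i$ multiplies some weights by a common factor in $[e^{-\epsilon},e^\epsilon]$ and leaves the others unchanged. The total weight changes by a factor between 1 and that common factor. Each selection probability therefore changes by a factor in $[e^{-\epsilon},e^\epsilon]$.

**A counting bound.** Given $z$, the $W_j$ are i.i.d. with mean
$$\mu=\prod_{r=1}^m(1+\beta\bar z_r)\ge1,$$
where $\bar z_r$ is the average of row $r$. Put $U_j=W_j/(j\mu)$. For every $u>0$,
$$\sum_{j\le N}\Pr[U_j\ge u]=\mathbb E\min\left\{N,\left\lfloor\frac{W_1}{u\mu}\right\rfloor\right\}\le\frac1u.\tag{3}$$

**Soundness.** Suppose $\bar z\le p_0-\gamma$. The AM–GM inequality and the bound $\beta/(1+\beta)\ge\epsilon/3$ give
$$\frac\mu{\mu_0}\le\left(1-\frac{\beta\gamma}{1+\beta}\right)^m\le e^{-50/3}.$$
By (3), an acceptable index exists with probability at most $10^5e^{-50/3}<0.01$.

**Completeness.** For $u=1/10$, the minimum with $N$ in (3) has no effect, so the sum is at least 9. By independence, some $U_j$ is at least $1/10$, except with probability $e^{-9}$. In that case $\sum_jU_j^2\ge1/100$.

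For any $c>0$, (3) also gives
$$\mathbb E\sum_jU_j^2\,\mathbf 1\{U_j<c\}\le\int_0^c2u\cdot\frac1u\,du=2c.$$
The platform selects $j$ with probability proportional to $U_j^2$. Hence $\Pr[U_J<c]\le e^{-9}+200c$, which is below 0.005 for $c=2\cdot10^{-5}$.

Finally, over the random values $z$ we have $\mathbb E\mu\ge\mu_0$ and
$$\frac{\operatorname{Var}\mu}{(\mathbb E\mu)^2}\le\left(1+\frac{\beta^2}{4\ell}\right)^m-1\le e^{1/1000}-1.$$
Chebyshev's inequality gives $\Pr[\mu<\mu_0/2]<0.005$. Outside these two bad events, $W_J/J=\mu U_J\ge10^{-5}\mu_0$. ∎

The list of panels is exponentially long. The next lemma, proved in Appendix A, avoids it.

**Lemma 4.4.** There is a polynomial-time mean test with $O\big(\ln^3(2\epsilon/\gamma)/(\gamma\epsilon)\big)$ spot checks, in which the platform releases Laplace-noised sums over nested audiences.

### 4.3 From Means to Histograms

The auditor does not know which group or bin has been falsified. In Appendix B we show that searching for it adds no factor of $|Y|$ or $\ln|A|$ to the number of checks.

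**Lemma 4.5.** Suppose there is a mean test for $\gamma=\alpha/40$ with $m$ spot checks. Then there is a verified audit with
$$q=O\!\left(|A|\ln\frac1\delta\,\Big(m+\frac1{\alpha\epsilon}\Big)\right),\qquad n=O\!\left(\frac1{\alpha^2}\ln\frac{|A||Y|}\delta\right).$$
It runs in polynomial time if the mean test does.

Lemmas 4.1, 4.3 and 4.5 prove Theorem 1. Lemmas 4.4 and 4.5 prove Theorem 2.

## 5 Spot Checks Required with One Histogram per Audience

### 5.1 Setup and Assumptions

We now ask what an auditor can do while keeping the structure of the interface in [1]. We take two groups and binary scores, so a histogram is determined by its count of ones.

In a *one-pass audit*, the auditor first uploads disjoint audiences of any sizes, each within one group. For each audience, the honest platform independently applies an $\epsilon$-DP mechanism to the count and returns the result. The auditor then makes adaptive spot checks and decides. The mechanisms may be arbitrary and may differ between audiences.

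### 5.2 Result: A Cube-Root Law

**Theorem 3.** There is a constant $C$ such that the following holds. Let $|A|=|Y|=2$, $\delta=1/20$ and $n\ge C/\alpha^2$. The least number of spot checks in a one-pass verified audit is
$$\Theta\!\left(\frac1{\alpha\epsilon}\left(1+\frac{\epsilon}{\alpha\ln(n\alpha^2)}\right)^{1/3}\right).$$
The Laplace mechanism attains this bound.

We prove the upper bound in Appendix C. For the lower bound, put
$$\lambda=8\ln(n\alpha^2),\qquad w=\left\lfloor(\lambda\alpha\epsilon^2)^{-1/3}\right\rfloor.$$
Let $C_1$ be a sufficiently large constant. If $w<C_1/\epsilon$, Lemma 4.1 already gives the result. We therefore assume $w\ge C_1/\epsilon$ and show that $q=\Omega(w/\alpha)$. In this case
$$\lambda\alpha\epsilon^2w^3\le1,\qquad \lambda\alpha w\le C_1^{-2}.\tag{4}$$

Call an audience of size $b$ *small* if $b\le\lambda w^2$, and *large* otherwise. The dishonest platform will spread its lie over small audiences. For large audiences it uses the following coupling of a fake count $k'$ with the true count $k$, constructed in Appendix D.

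**Lemma 5.1.** Under these assumptions, for every $b>\lambda w^2$ there is a pair $(k',k)$ with $k'\sim\mathrm{Bin}(b,\frac12)$ such that:

- (i) $k=k'$ unless both lie in $[b/4,3b/4]$.
- (ii) For every value of $k'$, we have $\Pr[k\ne k'\mid k']=O(\alpha b/w)$ and $\mathbb E[(k-k')^2\mid k']=O(\alpha b^2/w)$.
- (iii) The squared Hellinger distance between the law of $k$ and $\mathrm{Bin}(b,\frac12+\alpha)$ is $O(\alpha^2b\,e^{-\lambda/4})$.

Property (ii) must hold for every $k'$ because the auditor can aim its checks at audiences with unusual answers.

*Proof of the lower bound in Theorem 3.* The second group will always have uniform bits and honest answers, so we treat it as part of the auditor's coins. In the first group, we treat each unused participant as a singleton audience with a constant answer.

**Two worlds.** We generate the audiences independently.

- For a small audience, draw $(x',x)$ as in Lemma 4.1 and compute the answer from $x'$. The true scores are $x'$ in world H and $x$ in world D.
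- For a large audience, draw $(k',k)$ from Lemma 5.1 and compute the answer from $k'$. The true scores form a uniformly random string with $k'$ ones in world H, and with $k$ ones in world D.

World H is an honest run with $FG=0$, so the platform passes with probability at least 0.95.

In world D, a platform can generate the answers from their conditional distribution given the true scores. Squared Hellinger distance is subadditive over independent audiences. By (iii), the true scores are therefore within squared Hellinger distance
$$O(n\alpha^2e^{-\lambda/4})=O(1/C)$$
of i.i.d. bits with mean $\frac12+\alpha$. For large $C$, the total variation distance is at most 0.01. By soundness, the platform passes in world D with probability at most 0.06.

**A halted run.** Condition on the auditor's coins, all answers, and all pairs $(k',k)$. These have the same law in both worlds, and the audiences remain independent given them. Halt the auditor immediately after a check if either of the following holds:

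- In some small audience, the checked ones and zeros differ in number by at least $1/\alpha$.
- In some large audience with $k\ne k'$, at least $b/8$ members have been checked.

By the chain rule, the divergence $\mathrm{KL}(\mathrm H\|\mathrm D)$ of the halted runs is a sum over audiences. Let $q_j$ be the number of checks in audience $j$ in the unhalted run. All expectations below are in world H. We show that audience $j$ contributes $O(\alpha/w)\,\mathbb Eq_j$ both to the divergence and to the probability of halting.

**Small audiences.** By (4) and $\epsilon w\ge1$,
$$\alpha\epsilon b\le1,\qquad \alpha^2(1+\epsilon^2b)\le2\alpha/w.$$
Let $D_j$ be the number of checked ones minus the number of checked zeros at the end of the halted run. By privacy, each increment of $D_j$ has conditional mean at most $\epsilon$ in absolute value. Splitting $D_j$ into a martingale and a drift, and using $q_j\le b$, gives
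$$\mathbb ED_j^2\le2(1+\epsilon^2b)\,\mathbb Eq_j.$$
This audience therefore causes a halt with probability at most $\alpha^2\mathbb ED_j^2=O(\alpha/w)\,\mathbb Eq_j$.

Let $L_j$ be the likelihood ratio, D over H, of its checked values given its answer. The bounds (2) apply to $L_j$. Since $\alpha\le\epsilon\le1$,
$$|\ln L_j|\le2\alpha|D_j|+O(\alpha\epsilon q_j)=O(1).$$
The audiences are conditionally independent, so $L_j$ evolves as a martingale and $\mathbb EL_j=1$. Its contribution to the divergence is
$$\mathbb E[L_j-1-\ln L_j]=O(\mathbb E\ln^2L_j)=O\big(\alpha^2(1+\epsilon^2b)\big)\,\mathbb Eq_j=O(\alpha/w)\,\mathbb Eq_j.$$

**Large audiences.** In world H, the unhalted run is independent of $k$ given $k'$. By (ii) and Markov's inequality, this audience causes a halt with probability at most
$$O(\alpha b/w)\Pr[q_j\ge b/8]=O(\alpha/w)\,\mathbb Eq_j.$$
If $k=k'$, its checks contribute nothing to the divergence. Otherwise, suppose that $s<b/8$ earlier checks have shown $o$ ones. The next check shows 1 with probability $(k'-o)/(b-s)$ in H and $(k-o)/(b-s)$ in D. By (i), both lie in $[1/8,7/8]$, so the check contributes $O((k-k')^2/b^2)$. By (ii), the expected total is $O(\alpha/w)\,\mathbb Eq_j$.

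**Combining the bounds.** Since $\sum_jq_j\le q$, the divergence and the halting probability in world H are both $O(\alpha q/w)$. Pinsker's inequality gives
$$0.95-0.06\le O(\alpha q/w)+O\big(\sqrt{\alpha q/w}\big).$$
Hence $q=\Omega(w/\alpha)$. ∎

## 6 Related Work

**Audits of dishonest providers.** Our setting and fairness metric come from [1]. Godinot et al. [2] use private information retrieval to force a deceptive provider to falsify more outputs, which independently labeled canaries can then detect. Their detection compares exact outputs, and a private platform cannot release those. Biswas and Cormode [3] verify private counts cryptographically. They also show that their notion of verifiability requires computational assumptions. We need no such assumptions because we verify an approximate statistical claim and have access to some true scores.

**Proofs of proximity.** A verified audit is a form of interactive proof of proximity [4]. Without privacy, verifying the Hamming weight of a string is well studied [4, 5, 6]. Couteau, Melissaris and Paris [7] apply such proofs to model evaluation. They show that a prover cannot reduce the quadratic number of fresh population samples. Our savings likewise concern the scores read, and we still recruit $\Omega(1/\alpha^2)$ participants.

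Du et al. [8] add DP to proofs of distribution properties [9]. They protect the verifier's sample from the prover, while we protect the prover's records from the verifier. To our knowledge, the number of spot checks needed with a private prover has not been determined before.

**Techniques.** Lemma 4.3 uses the exponential mechanism [10]. Asking a prover to find a rare object follows the set lower bound protocol of Goldwasser and Sipser [11]. Selecting from a shared random list with a polynomial penalty on the index resembles the Poisson private representation [12], which was designed for compression.

Couplings are a standard source of DP lower bounds [13]. Lemma 4.4 combines the tree mechanism [14, 15] with consistency checks on partial sums, as in [4]. The counter in Lemma 4.5 is a standard device from noisy computation [16].

## 7 Implications and Future Work

Our bounds give the privacy parameter a second role. With a trusted platform, (1) is the same for every $\epsilon>\alpha/2$, which suggests taking $\epsilon$ close to $\alpha$. With an untrusted platform, that choice leaves the auditor needing the same order of spot checks as with no support. For $\alpha\le\epsilon\le1$, the number of checks needed falls in proportion to $1/\epsilon$.

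The interface also matters. Theorems 2 and 3 show that nested audiences can reduce the number of checks by a polynomial factor at the same total privacy budget.

We leave open whether a polynomial-time audit can avoid the logarithmic factors in Theorem 2. Approximate DP, noisy spot checks, and fairness measured in total variation distance are other natural extensions.

## 8 Conclusion

Spot checks allow platform-supported auditing to work without a truthful platform. In our model, with $\alpha\le\epsilon\le1$ and constant confidence, $\Theta(1/(\alpha\epsilon))$ checks per group are necessary and sufficient, and the bound on participants grows by only a constant factor. At that sample size, with two groups and binary scores, one private count per disjoint audience requires $\Theta(\alpha^{-4/3}\epsilon^{-2/3})$ checks.

## Appendix A. A Mean Test from Nested Audiences

We use Hoeffding's inequality [17]: a sum of $b$ values in $[0,1]$, sampled independently or without replacement, deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/b}$.

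*Proof of Lemma 4.4.* Let $d_0$ be a large constant, and put
$$d=d_0+\lceil2\log_2(\epsilon/\gamma)\rceil,\qquad b=\lceil\epsilon^{-2}\rceil,\qquad n'=2^db,\qquad \tau=(d+1)^2/\epsilon.$$
Then $2^{d_0}\le n'\gamma^2\le2^{d_0+2}$ and $\gamma n'\ge2^{d/2}/\epsilon\ge8\tau$.

The auditor assigns the participants at random to the leaves of a complete binary tree of depth $d$, with $b$ participants per leaf. Let $s_v$ be the sum of the values under node $v$. For every node, the honest platform reports
$$c_v=s_v+\mathrm{Lap}((d+1)/\epsilon),$$
with independent noise. Each value enters $d+1$ sums, so the reports are $\epsilon$-DP.

Let $\hat p=c_{\rm root}/n'$. The auditor rejects unless all of the following hold:

- $\hat p\ge p_0-\gamma/2$.
- Each internal report is within $3\tau$ of the sum of its children's reports.
- Each leaf report is within $3\tau$ of $\hat pb$.

The auditor then selects each node independently with probability $\rho=\min\{1,200\tau/(\gamma n')\}$. It rejects if the selected nodes have total size above
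$$1000\rho n'(d+1)=O\big(d^3/(\gamma\epsilon)\big).$$
Otherwise it checks all their members. Call $v$ *inflated* if $e_v=c_v-s_v>\tau$. The auditor accepts if no selected node is inflated.

For any fixed $z$, Hoeffding's inequality shows that every leaf satisfies
$$|s_v-\bar zb|\le\tau,\tag{5}$$
except with probability $2^{d+1}e^{-(d+1)^4}\le0.001$.

**Completeness.** All noise terms have magnitude at most $\tau$, except with probability $(2/e)^{d+1}\le0.001$. By Chebyshev's inequality, $\bar z\ge p_0-\gamma/4$ except with probability 0.001. By Markov's inequality, the size limit is exceeded with probability at most 0.001. When none of these failures occurs and (5) holds, the auditor accepts.

**Soundness.** Suppose that $\bar z\le p_0-\gamma$, that (5) holds, and that the reports meet the three conditions.

If $(\hat p-\bar z)b>5\tau$, every leaf is inflated. There are $n'/b\ge\gamma n'/\tau$ leaves, because $\gamma b\le2/\epsilon\le\tau$.

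Otherwise every leaf has $e_v\le9\tau$. Let $I_v$ be the number of inflated nodes in the subtree rooted at $v$. We claim that
$$e_v\le\tau+8\tau I_v.$$
This is immediate for leaves and for nodes that are not inflated. For an inflated internal node, induction gives
$$e_v\le3\tau+2\tau+8\tau(I_v-1),$$
which proves the claim. Since $e_{\rm root}\ge\gamma n'/2$, we get $I_{\rm root}\ge3\gamma n'/(64\tau)$.

In both cases the auditor misses every inflated node with probability at most $e^{-9}$. ∎

## Appendix B. Reducing the Audit to Mean Tests

*Proof of Lemma 4.5.* Let $K$ be a large constant.

**The audit.** For each group, the platform releases a histogram of $n_0=\lceil K\alpha^{-2}\ln(|A||Y|/\delta)\rceil$ participants, with $\mathrm{Lap}(2/\epsilon)$ noise in each bin. Dividing by $n_0$ gives $\hat P_a$. The platform fails if $|\hat P_a(y)-\hat P_{a'}(y)|>3\alpha/4$ for some $a,a',y$.

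A *round* for group $a$ uses two fresh batches of participants, assigned in advance.

1. The auditor checks all $m_0=\lceil3000/(\alpha\epsilon)\rceil$ members of the first batch and obtains empirical frequencies $\tilde P$. It forms the set
$$B=\{y:\hat P_a(y)\ge\alpha/\epsilon\}\ \cup\ \{y:|\tilde P(y)-\hat P_a(y)|>\alpha/16\}.$$
2. It draws independent uniform signs $\sigma(y)$ for $y\in B$, and sets $\sigma(y)=0$ elsewhere. Let $\hat p=\frac12+\frac12\sum_y\sigma(y)\hat P_a(y)$. It runs the mean test on the second batch, with $z_i=\frac12+\frac12\sigma(x_i)$ and $p_0=\hat p-\gamma$.

Groups are processed in turn. Each has a counter that starts at 0, gains 1 for an accepted round, and loses 9 for a rejected round. A group is *cleared* when its counter reaches $h=\lceil\log_{1.1}(2/\delta)\rceil$.

The platform passes if all groups are cleared using at most $K\ln(|A|/\delta)$ rounds for any one group, and at most $K|A|\ln(1/\delta)$ rounds in total. These limits give the stated bounds on $n$ and $q$. Each score enters at most one $\epsilon$-DP release, so privacy holds.

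**Completeness.** Write $\hat P_a-P_a=\theta+\zeta$, where $\theta$ is sampling error and $\zeta$ is noise. Let $\kappa=1/1000$. With probability at least $1-\delta/2$, every group satisfies
$$\|\theta\|_2\le\kappa\alpha,\qquad\|\zeta\|_\infty\le\kappa\alpha^2/\epsilon.$$
The first bound follows from the bounded differences inequality, since $\mathbb E\|\theta\|_2\le n_0^{-1/2}$ and one score changes $\|\theta\|_2$ by at most $\sqrt2/n_0$. The second follows from the Laplace tail bound. Fix such histograms. They pass the initial comparison, and $\|\hat P_a-P_a\|_\infty\le\alpha/32$.

A bin in $B$ has either $P_a(y)\ge\alpha/(2\epsilon)$ or $|\tilde P(y)-P_a(y)|>\alpha/32$. By Chebyshev's inequality,
$$\mathbb E|B|\le\frac{2\epsilon}\alpha+\sum_y\frac{1024P_a(y)}{m_0\alpha^2}\le\frac{3\epsilon}\alpha.$$
Let $p=\frac12+\frac12\sum_y\sigma(y)P_a(y)$ be the mean of the $z_i$. Then
$$\mathbb E(\hat p-p)^2\le\tfrac12\big(\|\theta\|_2^2+\|\zeta\|_\infty^2\,\mathbb E|B|\big)\le2\kappa^2\alpha^2.$$
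Thus $p\ge p_0$ with probability at least 0.99. Each round is therefore rejected with probability at most 0.02, whatever happened in earlier rounds.

Among $N$ rounds, more than $N/20$ are rejected with probability $e^{-\Omega(N)}$. Otherwise these rounds add at least $N/2$ to the counters. One group needs a gain of $h$, and all groups together need exactly $|A|h$. For large $K$, the probability that either limit prevents a pass is at most $\delta/2$.

**Soundness.** Fix two groups and a bin $y$ that witness $FG\ge\alpha$. If the histograms pass the initial comparison, one of these groups has
$$\Delta:=|\hat P_a(y)-P_a(y)|\ge\alpha/8.$$
For each of the two groups, we show that this happens and the group is cleared with probability at most $\delta/2$.

The platform sees all batches before choosing $\hat P_a$, so we define typical rounds without reference to $\hat P_a$. Put $\Delta_0=\max\{\alpha/8,\ P_a(y)-\alpha/\epsilon\}$. Let $\bar P$ be the empirical distribution of a round's second batch. Call the round *typical* if
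$$|\tilde P(y)-P_a(y)|<\Delta_0/2\qquad\text{and}\qquad|\bar P(y)-P_a(y)|\le\gamma.$$
Different rounds are typical independently. By Chebyshev's inequality, each is atypical with probability at most
$$\frac{4(\alpha/\epsilon+\Delta_0)}{m_0\Delta_0^2}+\frac1{4n'\gamma^2}\le\frac{288}{3000}+0.01<0.11.$$

Now fix all scores and any histograms with $\Delta\ge\alpha/8$, and consider a typical round. If $\hat P_a(y)<\alpha/\epsilon$, then $\Delta\ge\Delta_0$, so $|\tilde P(y)-\hat P_a(y)|>\alpha/16$. Thus $y\in B$ in either case. Also,
$$|\hat P_a(y)-\bar P(y)|\ge\alpha/8-\gamma=4\gamma.$$
Consider the sum
$$\hat p-\bar z=\tfrac12\sum_{y'\in B}\sigma(y')\big(\hat P_a(y')-\bar P(y')\big).$$
With probability at least $1/4$, the term for $y$ is positive and the other terms have a nonnegative sum. Then $\bar z\le\hat p-2\gamma=p_0-\gamma$. A typical round is therefore rejected with conditional probability at least $0.99/4$.

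The counter is consequently dominated by a walk that rejects each typical round independently with probability $0.99/4$ and accepts all other rounds. This walk does not depend on the histograms. After averaging over the scores, its steps are i.i.d. with rejection probability above 0.2. Since
$$0.8\cdot1.1+0.2\cdot1.1^{-9}<1,$$
raising 1.1 to the walk's position gives a supermartingale. The walk reaches $h$ with probability at most $1.1^{-h}\le\delta/2$. ∎

## Appendix C. Upper Bound for One-Pass Audits

We first construct a test for $n'$ i.i.d. bits with mean $p$. Assume that $\gamma\le\epsilon$ and that $n'\gamma^2$ exceeds a large constant. Put
$$\Lambda=\min\{\tfrac12\ln(n'\gamma^2),\ \epsilon/\gamma\},\qquad t=\tfrac18(\Lambda\gamma\epsilon^2)^{1/3},\qquad b=\lceil\Lambda/t^2\rceil,\qquad g=bt\gamma/2.$$
Since $1\le\Lambda\le\epsilon/\gamma$, we have
$$\gamma/8\le t\le\epsilon/8,\qquad 256\,t^2/\epsilon^2\le g\le8,\qquad b\le128/\gamma^2\le n'.$$

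The auditor uploads $N=\lfloor n'/b\rfloor$ audiences of size $b$. For an audience with true count $k_j$, the honest answer is $c_j=k_j+Z_j$, where $Z_j\sim\mathrm{Lap}(1/\epsilon)$.

Let $\mu(p)=(1+p(e^t-1))^b$. Given a threshold $p_0$, the auditor draws $s=\lceil20/g\rceil$ audiences $j_1,\dots,j_s$ independently from the distribution $\pi_j\propto e^{tc_j}$. It checks them in full and accepts if
$$V:=\prod_{i=1}^s\frac{e^{tk_{j_i}}}{N\pi_{j_i}\,\mu(p_0)}\ \ge\ e^{-gs/2}.$$
The number of checks is at most
$$sb\le\frac{56}{t\gamma}=O\!\left(\frac1{\gamma\epsilon}\Big(\frac{\epsilon}{\gamma\Lambda}\Big)^{1/3}\right).\tag{6}$$

**Concentration.** For $r=0,1,2$, let $H_r=\frac1N\sum_je^{tk_j+rtZ_j}$. Its mean is $\mu(p)\phi(rt)$, where $\phi(u)=1/(1-u^2/\epsilon^2)$. For each summand, the second moment divided by the squared mean is at most
$$\big(1+(e^t-1)^2/4\big)^b\phi(4t)\le2e^{\Lambda+1}\le6\sqrt{n'\gamma^2}.$$
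Also $Ng^2\ge n'\gamma^2/8$ and $g\le8$. By Chebyshev's inequality, all three $H_r$ are within a factor $e^{g/20}$ of their means, except with probability $O((n'\gamma^2)^{-1/2})\le0.001$. We assume this event below. Soundness uses only $H_0$, which depends only on the true scores.

**Soundness.** If $p\le p_0-\gamma$, then $\mu(p)/\mu(p_0)\le e^{-g}$. For arbitrary answers, the expectation of $V$ over the auditor's draws is
$$(H_0/\mu(p_0))^s\le e^{-0.95gs}.$$
By Markov's inequality, the auditor accepts with probability at most $e^{-0.45gs}\le e^{-9}$. This holds even if the platform chooses $p_0$ after seeing the scores.

**Completeness.** If $p\ge p_0$ and the answers are honest, the expectation of $1/V$ over the draws is
$$\left(\frac{\mu(p_0)H_2}{H_1^2}\right)^s\le\big(e^{3g/20}\phi(2t)\big)^s\le e^{gs/5}.$$
Here we used $\phi(2t)\le e^{8t^2/\epsilon^2}\le e^{g/32}$. The auditor rejects with probability at most $e^{-0.3gs}\le e^{-6}$. Both errors of the test are therefore below 0.01.

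**The audit.** Let $\gamma=\alpha/16$, and split each group into three batches of size $n'=\lfloor n/3\rfloor$. A noisy count of the first batch gives an estimate $\hat p_a$ of the group's mean $p_a$. On the second batch, run the test with threshold $\hat p_a-\gamma$. On the third, run it on the complemented bits with threshold $1-\hat p_a-\gamma$. The audiences do not depend on the thresholds, so all are uploaded at the start. The platform passes if all four tests accept and $|\hat p_1-\hat p_2|\le3\alpha/4$.

For large $C$, both honest estimates are within $\gamma$ of the truth with probability at least 0.99. This gives completeness 0.95. If $FG\ge\alpha$ and the comparison succeeds, some estimate is wrong by at least $2\gamma$. One of the four tests must then accept in error, which has probability at most 0.04. Since $\ln(n'\gamma^2)=\Theta(\ln(n\alpha^2))$, equation (6) gives the bound in Theorem 3. ∎

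## Appendix D. Concentrating a Lie

*Proof of Lemma 5.1.* Write $Q_\eta=\mathrm{Bin}(b,\frac12+\eta)$, $h=b/w$ and $u=\alpha h$. We choose a small absolute constant $c\le1$ below, and then take $C_1$ large. By (4), we may assume $w\ge12$, $\alpha w\le1/2$ and $\lambda\le1/\alpha$.

**Case 1: $u\le c$.** Cover the integers with $|k-b/2|\le h$ by as few consecutive windows of $w$ integers as possible. Call them $I_1,\dots,I_{r-1}$. Add one more window at each end, $I_0$ and $I_r$. Since $h\ge w$, all windows lie in the range $|k-b/2|\le3h\le b/4$.

In this range,
$$\frac{Q_0(k+1)}{Q_0(k)}=\frac{b-k}{k+1}=e^{O(1/w)}.$$
Thus $Q_0$ varies by at most a constant factor over any two adjacent windows. For all $k$ and $0\le\eta\le\alpha$,
$$\ln\frac{Q_\eta(k)}{Q_0(k)}=\Big(k-\frac b2\Big)\ln\frac{1+2\eta}{1-2\eta}+\frac b2\ln(1-4\eta^2)=O\big(\alpha|k-b/2|+u\big).\tag{7}$$
On the windows this is $O(u)$.

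Let $k_j=\max I_j$, and define $F_j=Q_0([0,k_j])-Q_\alpha([0,k_j])$. Differentiating the binomial distribution function gives
$$0\le F_j=\int_0^\alpha\frac{b-k_j}{\frac12-\eta}\,Q_\eta(k_j)\,d\eta=O(\alpha b)\,Q_0(k_j)=O(u)\,Q_0(I_j).$$
Choose $c$ so that $F_j\le Q_0(I_j)/2$.

Draw $k'\sim Q_0$, and define $k$ as follows.

1. If $k'$ lies outside the windows, set $k=k'$.
2. If $k'\in I_j$ with $j<r$, select $I_{j+1}$ with probability $F_j/Q_0(I_j)$, and otherwise select $I_j$. If $k'\in I_r$, select $I_r$.
3. Draw $k$ from $Q_\alpha$ conditioned on the selected window. If the window has not changed, use a maximal coupling with $k'$.

Given its window, $k'$ is independent of the selection in step 2. By (7), the two conditional laws in the maximal coupling have pointwise ratio $e^{O(u)}$. Hence $\Pr[k\ne k'\mid k']=O(u)$ for every $k'$. Since $|k-k'|\le2w$ and $w^2\le b$,
$$\mathbb E[(k-k')^2\mid k']=O(uw^2)=O(\alpha b^2/w).$$
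This proves (ii), and (i) holds by construction.

Let $\tilde Q$ be the law of $k$. For $1\le j<r$,
$$\tilde Q(I_j)=Q_0(I_j)-F_j+F_{j-1}=Q_\alpha(I_j),$$
so $\tilde Q=Q_\alpha$ on these windows. On $I_0\cup I_r$ we have $\tilde Q=e^{O(u)}Q_0$. Outside the windows, $\tilde Q=Q_0$.

Using (7) and the inequality $(\sqrt v-\sqrt{v'})^2\le\max\{v,v'\}\ln^2(v/v')$, we obtain
$$\sum_k\Big(\sqrt{\tilde Q(k)}-\sqrt{Q_\alpha(k)}\Big)^2=O(\alpha^2)\sum_{|k-b/2|>h}\big(Q_0(k)+Q_\alpha(k)\big)\Big(k-\frac b2\Big)^2.$$
Because $\alpha b\le h/2$, Hoeffding's inequality gives $\Pr[|k-b/2|>s]\le2e^{-s^2/(2b)}$ under both laws, for all $s\ge h$. Integrating this tail bounds the right side by $O(\alpha^2b\,e^{-h^2/(4b)})$. Since $h^2/b=b/w^2>\lambda$, property (iii) follows.

**Case 2: $u>c$.** Draw $k'\sim Q_0$ and put $k^*=k'+\mathrm{Bin}(b-k',2\alpha)$, so that $k^*\sim Q_\alpha$. Set $k=k^*$ if both $k'$ and $k^*$ lie in $[b/4,3b/4]$, and set $k=k'$ otherwise. Property (i) is immediate.

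For (ii), we have $\Pr[k\ne k'\mid k']\le1<u/c$ and
$$\mathbb E[(k-k')^2\mid k']\le4\alpha^2b^2+2\alpha b=O(\alpha b^2/w).$$

For (iii), Hoeffding's inequality gives $\Pr[k\ne k^*]\le4e^{-b/32}$. If $C_1\ge96/c$, then
$$\frac b{32}>\frac{cw}{32\alpha}\ge\frac3\alpha\ge\frac\lambda4+2\ln\frac1\alpha.$$
The total variation distance between the law of $k$ and $Q_\alpha$ is therefore at most $4\alpha^2e^{-\lambda/4}$. Squared Hellinger distance is at most twice total variation distance, which proves (iii). ∎
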